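# Sharp bounds on the speed-up caused by adding containerships to a service with transit time limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ships are added to a liner service so that they can sail more slowly. We show that when port-to-port transit times are limited, the fuel-minimizing response to an additional ship can be to sail faster on some leg, and we determine exactly how far this can go. We assume power-law fuel functions and consider numbers of ships at which round-trip time has a positive shadow price. This covers every feasible number if some leg is subject to no limit. A positive sequence is the hourly fuel consumption on a leg of some service, as ships are added, if and only if its total variation is less than its first term. Hourly consumption therefore grows by a factor of less than 2, and this constant is best possible. For a given set of limited port pairs, we derive an exact formula for the worst-case factor of each leg. The factor is 1 or $1+1/k$ for a positive integer $k$, and all these values occur. If no limit passes through some port call, only 1 and 2 occur, and they can be distinguished in polynomial time.

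*Keywords:* Containership, Sailing speed, Slow steaming, Transit time, Sensitivity analysis, Disjoint paths

## 1. Introduction

In this paper, we examine what happens to the optimal speeds on a weekly liner service when it receives more ships. We use the model of Wang and Wang (2016), in which services draw ships from a common fleet and each service must respect maximum transit times between pairs of its ports.

Each additional ship lengthens the round trip by a week, and the extra time is spent on slow steaming. A planner may therefore expect that no leg will be sailed faster than before. Transit time limits introduce a trade-off that upsets this expectation. Suppose that one limit covers legs 1 and 2 and another covers legs 2 and 3. Saving an hour on leg 2 allows an extra hour on leg 1 and another on leg 3. This exchange consumes one hour of round-trip time, so it becomes more attractive when round-trip time is plentiful. In the four-port example of Section 6, a fifth ship cuts total fuel consumption by 25%, but it raises the speed on one leg from 20 to 22.5 knots and the hourly consumption there by 43%.

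How much faster can a leg become, can repeated additions compound the effect, and which legs are exposed? These questions matter when engines are derated in anticipation of slow steaming. They also matter when a fuel levy, which induces lines to deploy more ships, is expected to reduce speeds in a particular sea area.

We call the hourly fuel consumption on a leg its *power*. We call a number of ships *regular* if round-trip time has a positive shadow price at that number. Every feasible number below the cost-minimizing one is regular, and every feasible number is regular if some leg is subject to no limit. For power-law fuel functions and regular numbers of ships, our contributions are as follows.

(1) We characterize all possible responses of a leg. Positive numbers $p_1,\dots,p_N$ are the successive powers on a leg of some service if and only if $\sum_j|p_{j+1}-p_j|<p_1$ (Theorem 1). Power thus never doubles, whatever the numbers of ports, limits and added ships, but one ship can bring it arbitrarily close to doubling. Under the cubic law the sharp factor for speed is $2^{1/3}\approx1.26$.

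(2) For any given set of limited port pairs and any leg, we determine the exact worst-case factor over all numerical data (Theorem 2). Its possible values are precisely $2,\frac32,\frac43,\dots$ and $1$ (Theorem 4).

(3) If there is a port call through which no limit passes, each leg either never speeds up or can come arbitrarily close to doubling its power. We give a polynomial-time algorithm that decides which (Theorem 3).

Regularity cannot be dropped (Remark 1).

## 2. Literature Review

The balance between chartering ships and burning fuel was studied by Ronen (2011) for one service, and by Wang and Meng (2012) and Wang (2016) for networks. Wang and Wang (2016) imposed transit time limits on each service, proved that its optimal cost is strictly convex in the number of ships, and used this property to allocate a shared fleet. Karsten et al. (2018) and Reinhardt et al. (2020) developed computational methods for richer network models. These studies concern optimal costs and the computation of schedules. We are not aware of an analysis of how individual leg speeds respond to the number of ships under overlapping limits.

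Speed optimization along a path with time windows (Hvattum et al., 2013; He et al., 2017) is a resource allocation problem with nested constraints. The algorithm of Vidal et al. (2019) for that problem rests on a monotonicity property of optimal solutions in the amount of resource. Optimal allocations are also monotone over polymatroids (Federgruen and Groenevelt, 1986; Harks et al., 2018). Harks et al. (2018) showed that their sensitivity results fail without submodularity, and Tang et al. (2006) found related anomalies in bandwidth sharing. Hence the failure of monotonicity under general overlapping constraints is known. These results do not determine its extent on a liner service.

The closest methods come from network flows. Separable convex problems with difference constraints are dual to flow problems (Ahuja et al., 2003). Granot and Veinott (1985) compared optimal flows by decomposing their difference into cycles, and they related the direction of a change to the orientation of arcs on common cycles. Englert et al. (2010) proved that in a single-commodity traffic equilibrium no link flow changes by more than the demand does. Our Lemma 3 adapts this argument to a round trip, on which a cycle may wind several times.

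Our study goes beyond these works in three respects: (1) it gives a necessary and sufficient condition on the whole sequence of responses; (2) it obtains the exact multiplicative worst case for every leg and every pattern of limits; (3) all its extremal instances are liner services with a single prescribed fuel function, so no freedom to design cost functions is needed.

## 3. Problem Description

We consider one service with $n\ge2$ port calls and omit the service index until it is needed. The notation is as follows.

**Sets**

- $I=\{1,\dots,n\}$: the legs. Leg $i$ runs from call $i$ to call $i+1$, and call $n+1$ is call $1$.
- $[o,d)$: the set of legs sailed from call $o$ to call $d\ne o$.
- $\mathcal A$: the sets $[o,d)$ whose transit time is limited. We call its members *limits* and $\mathcal A$ the *pattern*. A leg in no limit is *free*.

**Parameters**

- $L_i>0$: length of leg $i$.
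- $a_i>0$, $b_i>1$: fuel consumption per mile at speed $v$ is $a_iv^{b_i}$. The cubic law is $b_i=2$.
- $t_i^{\min}>0$: sailing time of leg $i$ at maximum speed.
- $\bar P_i=a_i(L_i/t_i^{\min})^{b_i+1}$: power at maximum speed.
- $\hat t$: total port time of a round trip.
- $\tau_A$: sailing time allowed on $A\in\mathcal A$, net of intermediate port times.
- $m$: number of ships.

**Decision variables**

- $t_i$: sailing time of leg $i$, in hours. We write $t(A)=\sum_{i\in A}t_i$.

The schedule for $m$ ships solves

$$[\mathrm P(m)]\qquad F(m):=\min\sum_{i\in I}a_iL_i^{1+b_i}t_i^{-b_i}\tag{1}$$

subject to

$$\sum_{i\in I}t_i=168m-\hat t,\tag{2}$$

$$t(A)\le\tau_A\quad\forall A\in\mathcal A,\tag{3}$$

$$t_i\ge t_i^{\min}\quad\forall i\in I.\tag{4}$$

Objective (1) is the weekly fuel consumption. Constraint (2) maintains the weekly frequency, (3) imposes the transit time limits, and (4) imposes the maximum speed. We set $F(m)=+\infty$ if the model is infeasible. Otherwise the optimum is unique by strict convexity, and the power on leg $i$ at that optimum is

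$$P_i(m):=a_i(L_i/t_i)^{b_i+1}.$$

When several services $r$ share $M$ ships, with weekly chartering cost $c>0$ and bunker price $\alpha>0$, the line solves

$$[\mathrm{Fleet}]\qquad\min\Big\{\sum_r\big(cm_r+\alpha F_r(m_r)\big):\ \sum_rm_r\le M,\ m_r\in\mathbb Z_+\Big\}.$$

Up to notation, these are models [P2] and [P1-$v$] of Wang and Wang (2016).

## 4. The possible responses of a leg to additional ships

### 4.1. Prices of time

**Lemma 1.** *A feasible schedule is optimal if and only if there are $\lambda\in\mathbb R$ and $\mu_A\ge0$, with $\mu_A=0$ whenever $t(A)<\tau_A$, such that*

$$b_iP_i=\min\{z_i,\,b_i\bar P_i\},\qquad z_i:=\lambda+\sum_{A\ni i}\mu_A,\qquad\forall i\in I.\tag{5}$$

*Proof.* The derivative of (1) with respect to $t_i$ is $-b_iP_i$. Hence these are the Karush–Kuhn–Tucker conditions, with the multipliers of (4) eliminated. They are necessary and sufficient because the objective is convex and the constraints are linear. □

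We call $z_i$ the *price* of leg $i$.

**Definition 1.** The number $m$ is *regular* if $[\mathrm P(m)]$ is feasible and its multipliers can be chosen with $\lambda>0$. For regular $m$ we always choose them so.

**Lemma 2.** *A feasible $m$ is regular if there is a free leg, or if $F(m')<F(m)$ for some $m'>m$. If $m$ is regular, then $F(m')>F(m)$ for all $m'<m$.*

*Proof.* On a free leg, (5) gives $\lambda\ge b_iP_i>0$. The other statements follow from the Lagrangian bound $F(m')\ge F(m)-168\lambda(m'-m)$. □

In particular, every feasible number smaller than a minimizer of $cm+\alpha F(m)$ is regular.

### 4.2. Comparing two optimal schedules

Let $G$ be the directed multigraph whose nodes are the calls. It has an arc $i\to i+1$ for each leg $i$ and an arc $d\to o$ for each limit $[o,d)$. For a vector $\xi$ on the arcs, flow conservation at call $i$ says that the quantity

$$\xi_i-\sum_{A\ni i}\xi_A\tag{6}$$

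is the same for legs $i-1$ and $i$. Thus $\xi$ is a circulation exactly when (6) is independent of $i$. We call the common value its *winding* $w(\xi)$. By (5), the vector $(z,\mu)$ is a circulation of winding $\lambda$.

A *cycle* is a simple cycle of the underlying undirected multigraph together with a direction of travel. We identify it with its vector $\sigma$, whose entries are $1$ on arcs traversed forward, $-1$ on arcs traversed backward, and $0$ elsewhere. Its winding is an integer. Every circulation $\xi$ has a *conformal decomposition* $\xi=\sum_\sigma\delta_\sigma\sigma$ into cycles, in which $\delta_\sigma>0$ and every nonzero entry of every $\sigma$ has the sign of the corresponding entry of $\xi$ (Rockafellar, 1984).

**Lemma 3.** *Let $m<m'$ be feasible. Mark quantities at $m'$ with a prime, and let $\Delta$ denote changes from $m$ to $m'$. Take a conformal decomposition $(\Delta z,\Delta\mu)=\sum_\sigma\delta_\sigma\sigma$. Then each of its cycles has $w(\sigma)\le0$, and $w(\sigma)\le-1$ if the cycle contains a leg with $\Delta t_i\ne0$. Moreover,*

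$$b_i|\Delta P_i|\le\sum_\sigma\delta_\sigma|w(\sigma)|=\lambda-\lambda'\qquad\forall i\in I.\tag{7}$$

*Proof.* Multiply $\sigma_i=w(\sigma)+\sum_{A\ni i}\sigma_A$ by $\Delta t_i$ and sum over $i$ to obtain

$$168(m'-m)\,w(\sigma)=\sum_i\sigma_i\Delta t_i-\sum_A\sigma_A\Delta t(A).$$

By (5), $t_i$ is a nonincreasing function of $z_i$, so $\sigma_i\Delta t_i\le0$. If $\sigma_A=1$, then $\mu'_A>0$, so $A$ is tight at $m'$ and $\Delta t(A)\ge0$. If $\sigma_A=-1$, then $A$ is tight at $m$ and $\Delta t(A)\le0$. Hence $w(\sigma)\le0$, with strict inequality if $\sigma$ contains a leg whose time changes.

The equality in (7) follows because winding is linear. The inequality is trivial if $\Delta t_i=0$. Otherwise every cycle through $i$ has $|w(\sigma)|\ge1$, and the inequality follows from $b_i|\Delta P_i|\le|\Delta z_i|=\sum_{\sigma:\sigma_i\ne0}\delta_\sigma$. □

### 4.3. A string of legs with a prescribed response

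All our constructions use the following procedure. Fix one fuel function $av^b$ for all legs, and let $\phi(z)=(ab/z)^{1/(b+1)}$, which is strictly decreasing. For each of several *stages* we choose multipliers with $\lambda>0$ and give leg $i$ the time $L_i\phi(z_i)$. The maximum speed is taken above all the speeds that occur, so (5) holds.

If the total sailing time grows by 168 hours from each stage to the next, we can choose $\hat t>0$ so that (2) holds for consecutive numbers of ships. By Lemma 1, the schedules are then optimal and the numbers are regular, provided that all limits hold and those with positive multipliers are tight.

The next lemma supplies a building block. For a string of consecutive legs, the *outside price* is $\lambda$ plus the multipliers of the limits imposed from outside the string. Each such limit will contain the whole string.

**Lemma 4.** *Let $x_1>\dots>x_N>0$ and $\delta_1,\dots,\delta_{N-1}>0$. There is a string of $3(N-1)$ legs, with internal limits and nonnegative multipliers for each stage, such that the following holds when the outside price at stage $j$ is $x_j$. All internal limits are satisfied, those with positive multipliers are tight, and the sailing time of the string grows by $\delta_j$ from stage $j$ to stage $j+1$.*

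*Proof.* For each $q=1,\dots,N-1$ take three consecutive legs, numbered locally $1,2,3$. Put $\theta=(x_q-x_{q+1})/3$ and use the following multipliers, all of which are nonnegative.

| | Stage $j\le q$ | Stage $j>q$ |
|---|---|---|
| Multiplier of $\{1,2\}$ and of $\{2,3\}$ | $x_1-x_j$ | $x_1-\theta-x_{q+1}$ |
| Multiplier of $\{2\}$ | $x_j-x_q$ | $0$ |
| Multiplier of $\{1,2,3\}$ | $0$ | $x_{q+1}-x_j$ |
| Resulting price of legs 1 and 3 | $x_1$ | $x_1-\theta$ |
| Resulting price of leg 2 | $2x_1-x_q$ | $2x_1-x_q+\theta$ |

The prices change only between stages $q$ and $q+1$. Choose the lengths so that, at this step, the times of legs 1 and 3 each grow by $\delta_q$ and the time of leg 2 falls by $\delta_q$. Set each limit equal to the largest time that its legs take at any stage.

Then $\{1,2\}$ and $\{2,3\}$ are always tight, $\{2\}$ is tight for $j\le q$, and $\{1,2,3\}$ is tight for $j>q$. The time of the triple grows by $\delta_q$ at this step and is otherwise constant. Concatenating the triples proves the lemma. □

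### 4.4. The characterization

**Theorem 1.** *Let $N\ge2$ and $p_1,\dots,p_N>0$. There exist a service, a leg $e$ and regular numbers $m_1<\dots<m_N$ with $P_e(m_j)=p_j$ for all $j$ if and only if*

$$\sum_{j=1}^{N-1}|p_{j+1}-p_j|<p_1.\tag{8}$$

*When (8) holds, the service can be chosen with $15N-11$ legs, a free leg, any prescribed common fuel function $av^b$, and consecutive $m_j$.*

*Proof.* We first prove necessity. If every $p_j$ equals $\bar P_e$, the sum is zero. Otherwise let $k$ be the first index with $p_k<\bar P_e$. The variation up to index $k$ is $p_1-p_k$. Write $\lambda_j$ for the multiplier at $m_j$. By (7), the remaining variation is at most $(\lambda_k-\lambda_N)/b_e$. This is less than $p_k$, because $\lambda_N>0$ and (5) gives $\lambda_k\le b_ep_k$. Adding the two parts yields (8).

We next prove sufficiency. Define

$$\lambda_1=bp_1,\qquad\lambda_{j+1}=\lambda_j-b|p_{j+1}-p_j|-\eta,$$

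where (8) allows us to choose $\eta>0$ so that $\lambda_N>0$. Put

$$\mu_j=\tfrac12(bp_j-\lambda_j),\qquad\nu_j=\lambda_1-\lambda_j-\tfrac12\mu_j.$$

Then $\mu_1=0$ and

$$0<\mu_{j+1}-\mu_j<\lambda_j-\lambda_{j+1}.\tag{9}$$

In particular, $\mu_j\ge0$ and $\nu_j\ge0$.

The service consists, in order, of

$$H,\ g,\ K,\ e,\ K',\ g',\ H',\ B,\ f.$$

Capital letters denote strings from Lemma 4 and small letters denote single legs. Primed parts are copies of unprimed ones. At stage $j$, give (2) the multiplier $\lambda_j$. Besides the internal limits of the strings, impose

- $H\cup\{g\}$ and $\{g'\}\cup H'$, each with multiplier $\nu_j$;
- $\{g\}\cup K\cup\{e\}$ and $\{e\}\cup K'\cup\{g'\}$, each with multiplier $\mu_j$.

The outside prices of $H$, $K$ and $B$ are $\lambda_1-\mu_j/2$, $\lambda_j+\mu_j$ and $\lambda_j$. They are positive and, by (9), strictly decreasing in $j$, as Lemma 4 requires. The price of $g$ is $\lambda_1+\mu_j/2$, which is strictly increasing. The price of $e$ is $\lambda_j+2\mu_j=bp_j$, so its power is $p_j$.

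It remains to choose the lengths. From stage $j$ to stage $j+1$, let the times of $g$, $e$ and $f$ change by $-\gamma_j$, $\epsilon_j$ and $\zeta_j$. Take $L_e=L_f=1$, and take $L_g$ so large that $\gamma_j>|\epsilon_j|$ for all $j$. Then scale these lengths by a common factor so that $2\gamma_j-\epsilon_j+\zeta_j<168$ for all $j$. Apply Lemma 4 with the positive increments

$$\gamma_j\ \text{ for }H,\qquad\gamma_j-\epsilon_j\ \text{ for }K,\qquad168-(2\gamma_j-\epsilon_j+\zeta_j)\ \text{ for }B.$$

Each of the four additional limits now has the same sailing time at every stage, and we take this time as its bound. The total sailing time grows by 168 hours per stage, and $f$ is free. The procedure of Section 4.3 completes the proof. □

Taking $N=2$ gives the following bound.

**Corollary 1.** *For regular $m<m'$ and every leg $e$, we have $P_e(m')<2P_e(m)$. The speed on $e$ thus grows by a factor of less than $2^{1/(b_e+1)}$. Neither constant can be reduced, even for $m'=m+1$ and a common fuel function.*

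The same characterization governs a shared fleet.

**Corollary 2.** *Start from a feasible instance of [Fleet] and make finitely many increases in $M$ and $\alpha$. The optimal allocations can be selected so that no service ever loses a ship. Under this selection, (8) holds on every leg of every service that has a free leg. Every positive sequence satisfying (8) arises in this way from increases in $M$ alone, and also from increases in $\alpha$ alone.*

*Proof.* The feasible numbers of ships on a service form an interval, on which the savings $F_r(m)-F_r(m+1)$ are strictly decreasing (Wang and Wang, 2016, Lemma 1). Start every service at its smallest feasible number. List the possible additions in decreasing order of saving, breaking ties once and for all. An optimal allocation takes the longest initial part of the list that fits in the fleet and whose savings exceed $c/\alpha$. This part grows with $M$ and $\alpha$, so Lemma 2 and Theorem 1 apply.

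For the converse, take the single service of Theorem 1. By Lemma 2, every addition up to $m_N$ saves fuel. Hence $m_j$ is optimal when $\alpha$ is large and $M=m_j$. Since the savings are strictly decreasing, $m_1,\dots,m_N$ are also optimal for $M=m_N$ and suitable increasing values of $\alpha$. □

**Remark 1.** Without regularity there is no constant bound. Take three legs with a common fuel function, lengths $L,\varepsilon,L$, and limits $\{1,2\}$ and $\{2,3\}$. Let $T$ be the total sailing time with $m$ ships, and let $V>2L/T$ be the maximum speed. Set both limits to $(T+168+\varepsilon/V)/2$. For small $\varepsilon$, the uniform speed $(2L+\varepsilon)/T$ is optimal with $m$ ships. With $m+1$ ships, adding the two limits gives $t_2\le\varepsilon/V$, so leg 2 is sailed at speed $V$. The extra ship still saves fuel when $\varepsilon$ is small, and $V$ was arbitrary.

## 5. The worst case for a given pattern of limits

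We now fix the port pairs whose transit times are limited and let only the numerical data vary.

**Definition 2.** Given $n$, $\mathcal A$ and a leg $e$, let $\rho(e)$ be the least number $\rho\ge1$ such that $P_e(m')\le\rho P_e(m)$ for all values of the parameters and all regular $m<m'$.

### 5.1. An exact formula

For a cycle $\sigma$, let $k^+(\sigma)$ and $k^-(\sigma)$ count the limits $A\ni e$ with $\sigma_A=1$ and $\sigma_A=-1$, respectively. Call $\sigma$ *adverse* to $e$ if $\sigma_e=1$ and $w(\sigma)\le-1$. For such a cycle, evaluating (6) at $e$ gives

$$|w(\sigma)|+k^-(\sigma)=k^+(\sigma)-1.\tag{10}$$

Let $\kappa(e)$ be the minimum of $k^+(\sigma)$ over adverse cycles, with $\kappa(e)=\infty$ if there is none. By (10), $\kappa(e)\ge2$.

**Theorem 2.** *For every pattern and every leg,*

$$\rho(e)=1+\frac1{\kappa(e)-1},$$

*where $1/\infty=0$. The value is unchanged if we require $m'=m+1$ and prescribe a common fuel function $av^b$.*

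*Proof.* We begin with the upper bound. Suppose that $P_e(m')>P_e(m)$. Then $P_e(m)<\bar P_e$, so $z_e=b_eP_e(m)$, while $z'_e\ge b_eP_e(m')$. In particular $\Delta z_e>0$.

Let $S$ be the set of cycles through $e$ in the decomposition of Lemma 3. They are all adverse, so $\kappa(e)<\infty$, and $\sum_{\sigma\in S}\delta_\sigma=\Delta z_e$. Since $\lambda'>0$ and $\mu'_A\ge0$, equation (7) and conformality give

$$\lambda>\sum_{\sigma\in S}\delta_\sigma|w(\sigma)|,\qquad\mu_A\ge\sum_{\sigma\in S:\,\sigma_A=-1}\delta_\sigma.$$

Add the first inequality to the second for all $A\ni e$. By (10),

$$z_e>\sum_{\sigma\in S}\delta_\sigma\big(k^+(\sigma)-1\big)\ge(\kappa(e)-1)\,\Delta z_e.$$

Hence $P_e(m')/P_e(m)\le z'_e/z_e<1+1/(\kappa(e)-1)$.

For the lower bound, we may assume $\kappa(e)<\infty$. Take an adverse cycle $\sigma$ with $k^+(\sigma)=\kappa(e)$. Write $w=w(\sigma)$, and let $\mathcal B$ be the set of limits on $\sigma$. Let $W$ be the space of circulations that vanish on all limits outside $\mathcal B$.

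A member of $W$ is determined linearly by its winding and its values on the legs off $\sigma$. Indeed, if these all vanish, it is a multiple of $\sigma$ with winding zero, and hence it is zero.

Put $\omega_i=1$ on the legs of $\sigma$ and $\omega_i=R>0$ on the other legs. Let $\xi$ minimize $\sum_{i\in I}\omega_i\xi_i^2$ over the members of $W$ with winding $w$. Comparison with $\sigma$ gives $R\xi_i^2\le n$ for the legs off $\sigma$. Therefore $\xi\to\sigma$ as $R\to\infty$. Take $R$ large enough that $\xi_e>0$, and set $s_i=-\omega_i\xi_i$.

For $A\in\mathcal B$, the legs of $A$ and the arc of $A$ form a cycle in $W$ of winding zero. Optimality of $\xi$ in this direction gives $\sum_{i\in A}s_i=0$. By (6),

$$w\sum_is_i=\sum_i\xi_is_i=-\sum_i\omega_i\xi_i^2<0,$$

so $\sum_is_i>0$.

For $\varepsilon>0$, define two stages by

$$\lambda=|w|+\varepsilon,\quad\mu_A=\max\{-\xi_A,0\};\qquad\lambda'=\varepsilon,\quad\mu'_A=\max\{\xi_A,0\}.$$

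All prices are positive, and $z'_i-z_i=\xi_i$. Thus $\phi(z'_i)-\phi(z_i)$ has the same sign as $s_i$, and one vanishes exactly when the other does. We can therefore choose $L_i>0$ with

$$L_i\big(\phi(z'_i)-\phi(z_i)\big)=168\,s_i\Big/\sum_{h\in I}s_h.$$

The total sailing time grows by 168 hours. Each limit in $\mathcal B$ has the same time at both stages, and we take this time as its bound. The other limits have zero multipliers and receive large bounds. By Section 4.3, the two schedules are optimal for consecutive regular numbers of ships. Finally, as $R\to\infty$ and $\varepsilon\to0$,

$$\frac{P_e(m+1)}{P_e(m)}=1+\frac{\xi_e}{z_e}\ \longrightarrow\ 1+\frac1{|w|+k^-(\sigma)}=1+\frac1{\kappa(e)-1}.\qquad\square$$

### 5.2. Crossing limits

To evaluate $\kappa(e)$, number the calls so that $e$ runs from $n$ to $1$. Delete $e$ from $G$ and forget directions. A limit containing $e$ has the form $[j,i)$ with $i<j$, and we color its edge $ij$ *red*. All other edges, including the legs, are *blue*. A path *ascends* the red edge $ij$ if it goes from $i$ to $j$, and *descends* it if it goes from $j$ to $i$.

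By (6), adverse cycles correspond to simple paths from $1$ to $n$ with at least two more red ascents than red descents. We call these paths *adverse* as well. Then $\kappa(e)$ is the least number of red ascents on an adverse path.

Two limits *cross* if they share a leg and neither contains the other.

**Corollary 3.** *A leg shared by two crossing limits has $\rho(e)=2$. If no two limits cross, every leg has $\rho(e)=1$.*

*Proof.* Crossing limits that contain $e$ give red edges $ij$ and $i'j'$ with $i<i'$ and $j<j'$. Follow legs from $1$ to $i$, ascend to $j$, follow legs to $i'$, ascend to $j'$, and follow legs to $n$. This path is simple because $j$ and $i'$ lie strictly between $i$ and $j'$. Thus $\kappa(e)=2$.

Now suppose that no two limits cross. Consider a path from $1$ to $n$ that uses a red edge, and let $ij$ be its red edge with the largest $j-i$. Every edge of the path has both ends in $\{1,\dots,i\}$, both in $\{i,\dots,j\}$, or both in $\{j,\dots,n\}$. The path therefore reaches $i$ before any larger node, ascends $ij$, and cannot afterward visit a node below $j$. It has only one red edge and is not adverse. □

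The second statement is the familiar monotonicity for laminar constraints, which are polymatroidal.

A leg can be exposed even when the limits containing it do not cross. Take $n=6$ and the limits $\{1,2\}$, $\{2,3\}$, $\{6,1\}$ and $\{5,6,1,2\}$. Leg 6 lies in only two limits, one contained in the other. Yet the path $1,3,5,4,2,6$ is adverse with two red ascents, so $\rho(6)=2$.

### 5.3. Services with a turning call

A call is a *turning call* if no limit contains both the leg arriving there and the leg leaving. Both ends of a free leg are turning calls. So are the two ends of a route on which eastbound and westbound transit times are limited separately.

We use the following form of Menger's theorem (Perfect, 1968). For node sets $S$ and $Z$, an *$S$–$Z$ path* starts in $S$ and meets $Z$ only at its last node. If there are two disjoint $S$–$Z$ paths, and some $S$–$Z$ path ends at $h$, then there are two disjoint $S$–$Z$ paths one of which ends at $h$. Here and below, "disjoint" means node-disjoint.

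**Algorithm 1: Classifying a leg $e$ of a service with a turning call**

*Step 0.* Split a turning call into two calls joined by a new free leg $f$. Each limit keeps its set of legs.

*Step 1.* Renumber the calls $1,\dots,n$ so that $e$ runs from $n$ to $1$. Let $f$ run from $p$ to $q=p+1$.

*Step 2.* In the undirected graph $G-e-f$, test whether there are disjoint paths from $1$ to $q$ and from $p$ to $n$. Return 2 if there are, and 1 otherwise.

**Theorem 3.** *If the pattern has a turning call, then $\rho(e)\in\{1,2\}$ for every leg $e$, and Algorithm 1 computes $\rho(e)$ in polynomial time.*

*Proof.* Step 2 takes polynomial time (Shiloach, 1980). Step 0 does not change $\kappa(e)$. Every old cycle lifts to the new graph with the same signs on the old arcs. Conversely, a new adverse cycle has $\sigma_f=w(\sigma)\ne0$, so contracting $f$ turns it into an old adverse cycle with the same $k^+$.

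Since $w(\sigma)=\sigma_f$, a path from $1$ to $n$ is adverse exactly when it traverses $f$ from $q$ to $p$. Thus $\kappa(e)<\infty$ exactly when the test in Step 2 succeeds. Suppose it succeeds, with $X$ from $1$ to $q$ and $Y$ from $p$ to $n$. By Theorem 2, it remains to show that $\kappa(e)=2$. By Corollary 3, we may assume that the red edges are nested: for red edges $ij$ and $i'j'$, the inequality $i<i'$ implies $j\ge j'$.

Call $\{1,\dots,p\}$ the left side and $\{q,\dots,n\}$ the right side. Because $f$ is free, every red edge joins the two sides, and every blue edge other than $f$ stays within one side. Deleting the red edges cuts $X$ and $Y$ into blue *pieces*. Each end of a piece is either one of $1,p,q,n$ or an end of a red edge of the same path.

We first claim that some piece of $X$ and some piece of $Y$ lie on the same side and have four distinct ends that alternate in numerical order. In a horizontal strip, place $1,\dots,p$ from top to bottom on a vertical line. Place $n,\dots,q$ from top to bottom on a second line to its right. Put $1,n$ on the upper boundary and $p,q$ on the lower boundary. Draw the red edges as straight segments; by nesting, they meet only at common ends. Draw each piece with distinct ends as a semicircle joining its ends, outside the region between the two lines.

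The curves representing $X$ and $Y$ join the two boundaries of the strip in opposite orders, so they meet. As $X$ and $Y$ share no node, two semicircles must meet, and their ends alternate. This proves the claim. By the symmetry $i\mapsto n+1-i$, we may assume that the two pieces are on the left side.

Follow the legs from node $1$ until one of the two pieces is first met. Let $Q$ be the other piece, with ends $u<u'$. The piece that was met has an end $h$ with $u<h<u'$. Hence a blue path on the left side leads from $1$ to $h$ and avoids $Q$.

Let $Z$ consist of $h$ and the nodes of $Q$. The paths along legs from $1$ to $u$ and from $p$ to $u'$ are disjoint, so they contain two disjoint $\{1,p\}$–$Z$ paths. Apply the stated form of Menger's theorem to the blue graph on the left side. It gives disjoint $\{1,p\}$–$Z$ paths, one ending at $h$ and the other on $Q$.

If the path from $1$ ends at $h$, extend the other along $Q$ to $u$. Otherwise, extend the path from $1$ along $Q$ to $u'$. In both cases we obtain disjoint blue paths on the left side from $1$ to $y$ and from $p$ to $x$, where $(x,y)$ is $(u,h)$ or $(h,u')$.

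Disjointness and $x<y$ imply that neither $x$ nor $y$ is $1$ or $p$. They are therefore ends of red edges $xx'$ and $yy'$, one on $X$ and the other on $Y$. Thus $x'\ne y'$, and nesting gives $y'<x'$.

Now go from $1$ to $y$, ascend to $y'$, follow legs down to $q$, and cross $f$ to $p$. Continue from $p$ to $x$, ascend to $x'$, and follow legs up to $n$. This simple path has exactly two red edges, both ascended. Hence $\kappa(e)=2$. □

### 5.4. Every factor occurs

Without a turning call, the intermediate values in Theorem 2 do appear.

**Theorem 4.** *For every $k\ge1$, there is a pattern on $4k+1$ calls with a leg $e$ such that $\rho(e)=1+1/k$.*

*Proof.* Name the calls, in order,

$$\ell_1,x_1,\ell_2,x_2,\dots,\ell_k,x_k,\ y_k,r_k,y_{k-1},r_{k-1},\dots,y_1,r_1,y_0,$$

and let $e$ run from $y_0$ to $\ell_1$. Any two calls $i<j$ can be joined by a red edge, using the limit $[j,i)$, or by a blue edge, using the limit $[i,j)$. In addition to the legs, take

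- red edges $\ell_jr_j$ for $1\le j\le k$, $\ell_{j+1}r_j$ for $1\le j<k$, and $x_ky_k$;
- blue edges $x_jx_{j+1}$ for $1\le j<k$, $y_jy_{j-1}$ for $1\le j\le k$, and $x_1r_k$.

Consider the path

$$\ell_1,r_1,\ell_2,r_2,\dots,\ell_k,r_k,\ x_1,\dots,x_k,\ y_k,\dots,y_0\tag{11}$$

that uses the red edge $x_ky_k$. It has $k+1$ red ascents and $k-1$ red descents, so it is adverse. We show that it is the only adverse path. Then $\kappa(e)=k+1$, and Theorem 2 gives the result.

Let the nodes $\ell_j,x_j$ form the left side and the other nodes the right side. All red edges join the two sides. The only blue edges that do so are $x_1r_k$ and the leg $x_ky_k$. A path from $\ell_1$ to $y_0$ makes one net crossing from left to right. An adverse path must therefore make at least one net crossing from right to left on these two blue edges.

Let $G^-$ be the graph without $e$ and $x_1r_k$. Draw the paths $x_1\dots x_k$, $\ell_1r_1\dots\ell_kr_k$ and $y_0\dots y_k$ downward and side by side, with the edges $x_ky_k$ passing below $r_k$. This is a plane drawing of $G^-$ in which $\ell_1,x_k,y_k,y_0$ lie on the outer cycle in this order.

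Suppose that an adverse path does not step from $r_k$ to $x_1$. It must then avoid that edge altogether and use the leg from $y_k$ to $x_k$. It contains disjoint paths in $G^-$ from $\ell_1$ to $y_k$ and from $x_k$ to $y_0$, which contradicts planarity.

An adverse path therefore consists of the step from $r_k$ to $x_1$ and two disjoint paths in $G^-$, namely $X$ from $\ell_1$ to $r_k$ and $Y$ from $x_1$ to $y_0$. We show by induction on $j$ that $X$ begins with $\ell_1,r_1,\dots,\ell_j,r_j$, while $Y$ begins with $x_1,\dots,x_j$ and ends with $y_j,\dots,y_0$.

For $j=1$, the only neighbors of $\ell_1$ are $x_1$ and $r_1$, and the only neighbors of $y_0$ are $r_1$ and $y_1$. The claim follows. If it holds for some $j<k$, then in turn:

- the only unused neighbor of $r_j$ is $\ell_{j+1}$;
- the only unused neighbor of $x_j$ is $x_{j+1}$;
- the only unused neighbor of $\ell_{j+1}$ is $r_{j+1}$;
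- the only unused neighbor of $y_j$ is $y_{j+1}$.

This proves the claim for $j+1$. Finally, $Y$ must pass directly from $x_k$ to $y_k$, and the whole path is adverse only if it does so on the red edge. It is therefore the path (11). □

**Remark 2.** For an arbitrary pattern and a fixed $k$, the condition $\kappa(e)\le k$ can be tested in polynomial time. Enumerate the sequences of directed red edges with at most $k$ ascents and at least two more ascents than descents. For each sequence, look for at most $2k-1$ disjoint blue paths that complete it to a path from $1$ to $n$. This problem is polynomial for a fixed number of paths (Robertson and Seymour, 1995). Hence $\rho(e)$ can be computed in polynomial time to any fixed additive accuracy.

## 6. Numerical example

The extremal constructions use legs of very different lengths, but a large part of the effect appears with ordinary data. Consider four legs of 3000, 2000, 3000 and 4000 nautical miles. The ships follow a common cubic law, have a maximum speed of 25 knots, and spend 18 hours at each port. The transit times from call 1 to call 3 and from call 2 to call 4 are limited to 268 hours, so $\tau_{\{1,2\}}=\tau_{\{2,3\}}=250$. Leg 4 is free.

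With four ships, a uniform speed of 20 knots is feasible and hence optimal. With more ships, consider the schedule

$$t_1=t_3=150+x,\qquad t_2=100-x,\qquad t_4=200+168(m-4)-x,$$

in which both limits are tight. By Lemma 1, it is optimal when its speeds are admissible and satisfy $v_2^3+v_4^3=2v_1^3$ and $v_1\ge v_4$. Solving the equation gives $x\approx11.29$ for five ships and $x\approx12.80$ for six.

**Table 1:** Optimal speeds in knots. Power and fuel are relative to their values with four ships.

| Ships | Legs 1 and 3 | Leg 2 | Leg 4 | Power on leg 2 | Weekly fuel |
|---|---|---|---|---|---|
| 4 | 20.0 | 20.0 | 20.0 | 1.00 | 1.00 |
| 5 | 18.6 | 22.5 | 11.2 | 1.43 | 0.75 |
| 6 | 18.4 | 22.9 | 7.6 | 1.51 | 0.69 |

Each added ship lowers total fuel consumption and raises the highest speed on the service. For this pattern, Algorithm 1 returns $\rho(2)=2$ and $\rho(1)=\rho(3)=\rho(4)=1$. Leg 2 is thus the only leg that can speed up, whatever the distances and bounds.

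## 7. Concluding comments

We have determined how the optimal power on a leg can respond when ships are added to a service with transit time limits. Over regular numbers of ships, the only restriction is that its total variation be less than its initial value. For a fixed pattern of limits, the worst-case factor of a leg is $1$ or $1+1/k$, and a turning call leaves only the factors 1 and 2. For services with a free leg, the bounds apply at every feasible fleet size, whether the ships are added because the shared fleet grows or because fuel becomes more expensive.

We have not settled the complexity of computing $\rho(e)$ exactly when there is no turning call. Our upper bounds also use the fact that every limit is an upper bound on consecutive legs of one service. Limits on transshipped cargo do not have this form and would need a separate analysis.
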